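# A short proof of Yamashita's error bounds for nonlinear semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita obtained upper and lower local error bounds for nonlinear semidefinite optimization near a possibly degenerate KKT point. The assumptions at that point are the second order sufficient condition, the MFCQ condition and strict complementarity. The bounds apply to strictly feasible points that approximately satisfy barrier stationarity or shifted complementarity. We give a short proof that uses only Taylor's formula, compactness and linear algebra. The main step is an application of the trapezoidal rule to the Lagrangian. The proof also removes two of the original hypotheses: analyticity of the constraint function, and a positive definiteness condition on its linearization.

**Keywords** Nonlinear semidefinite optimization · Error bound · Degeneracy

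## 1 Introduction

This paper concerns error bounds for the problem

$$\begin{array}{lll} \text{minimize} & f(x), & x \in \mathbf{R}^n, \\ \text{subject to} & X(x) \succeq 0, & \end{array} \tag{1}$$

where $f:\mathbf{R}^n\to\mathbf{R}$ and $X:\mathbf{R}^n\to\mathbf{S}^p$ are of class $C^2$, and $\mathbf{S}^p$ is the space of real symmetric $p\times p$ matrices.

For ordinary nonlinear programs with nonunique multipliers, local error bounds were given by Hager and Gowda [4] and Wright [10]. Anitescu [1] showed that quadratic growth and the MFCQ condition make a minimizer an isolated stationary point. Chieu, Hien, Nghia and Tuan [3] used second order variational analysis to connect quadratic growth with strong metric subregularity of the subdifferential. Their conic setting includes (1), and their result corresponds to the case of exact complementarity in Theorem 3 below.

Lipschitzian error bounds for the KKT system of (1) are studied by Zhang and Zhang [13], Mordukhovich and Sarabi [7], and Zheng and Ding [14], under noncriticality of a multiplier together with further conditions. Okuno [8] analyzes the central path when the second order condition holds for every multiplier. Here the multiplier in the second order condition may depend on the direction, and a Lipschitzian bound can then fail (see Section 5).

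In this setting Yamashita [11, Theorems 5 and 6] bounded the primal-dual error in terms of the KKT residual and a barrier parameter. We know of no other proof of these two theorems. For the primal variable, the proof in [11] restricts (1) to a line, chooses analytic eigenvalue branches, and differentiates a spectral function. It then constructs a perturbed scalar problem, to which it applies Hoffman's bound and a stability result of [4]. For the dual variable, it invokes an error bound of Lewis and Pang.

We prove both theorems without any of these tools. The main point is that the trapezoidal rule turns small residuals into an upper bound on $f(x)-f(x^*)$, and this bound is incompatible with quadratic growth. The rule plays the part that Euler's identity for the second subderivative plays in [3].

The other ingredients are known, and we include their proofs. They are Robinson's convex combination with a Slater point [9], the derivation of quadratic growth from the second order condition ([2, Theorem 5.89]; see [5, 6] for elementary treatments), and injectivity of the KKT Jacobian as in Yamashita and Yabe [12]. Arguing by contradiction along a normalized sequence is also standard; see [2, 13].

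We use the Euclidean norm for vectors, and $\langle U,V\rangle=\operatorname{tr}(U^TV)$ and the Frobenius norm for matrices. Put

$$L(x,Z)=f(x)-\langle X(x),Z\rangle,\qquad A_i(x)=\frac{\partial X(x)}{\partial x_i},\qquad \mathcal{A}^*(x)Z=\big(\langle A_i(x),Z\rangle\big)_{i=1}^n,$$

so that $\nabla_xL(x,Z)=\nabla f(x)-\mathcal{A}^*(x)Z$. The residual of the KKT equations is

$$F(x,Z)=\big(\nabla_xL(x,Z),\,X(x)Z\big),\qquad \|F(x,Z)\|=\|\nabla_xL(x,Z)\|+\|X(x)Z\|.$$

Let $\nu(Z)=|\min\{0,\lambda_{\min}(Z)\}|$, where $\lambda_{\min}$ denotes the least eigenvalue. The function $\nu$ is Lipschitzian with constant $1$.

Throughout, $x^*$ is a fixed KKT point. This means that $X_*=X(x^*)\succeq0$ and that the multiplier set

$$\Lambda=\{Z\in E\mid Z\succeq0\},\qquad\text{where } E=\{Z\in\mathbf{S}^p\mid F(x^*,Z)=0\},$$

is nonempty. The set $E$ is affine. The error to be estimated is

$$e(x,Z)=\|x-x^*\|+\operatorname{dist}(Z,\Lambda).$$

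Let $P$ be the orthogonal projector onto $\ker X_*$, and let $Q=I-P=X_*^\dagger X_*$, where $\dagger$ denotes the Moore–Penrose inverse. Every $Z\in E$ satisfies $Z=PZP$. Given a direction $d\in\mathbf{R}^n$, we always write $D=\sum_i d_iA_i(x^*)$. The three conditions of [11] are as follows.

* The *MFCQ condition* holds if $X_*+\sum_i\bar d_iA_i(x^*)\succ0$ for some $\bar d\in\mathbf{R}^n$.

* A multiplier $Z\in\Lambda$ is *strictly complementary* if $\operatorname{rank}X_*+\operatorname{rank}Z=p$, or equivalently if $Z\succeq\sigma P$ for some $\sigma>0$. The *strict complementarity condition* holds if such a multiplier exists.

* A direction $d$ is *critical* if $\nabla f(x^*)^Td=0$ and $PDP\succeq0$; the latter says that $D$ is tangent to the semidefinite cone at $X_*$. The *second order sufficient condition* holds if for each critical $d\ne0$ there is $Z\in\Lambda$ with
$$q(d,Z):=d^T\nabla_x^2L(x^*,Z)d+2\operatorname{tr}(DX_*^\dagger DZ)>0.$$

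Under the MFCQ condition there is $c>0$ with $X(x)+\sum_i\bar d_iA_i(x)\succeq cI$ for all $x$ near $x^*$. Taking the inner product with $Z\succeq0$ gives

$$c\|Z\|\le c\operatorname{tr}Z\le\langle X(x),Z\rangle+\bar d^{\,T}\big(\nabla f(x)-\nabla_xL(x,Z)\big). \tag{2}$$

In particular, $\Lambda$ is then compact. The letter $\beta$ stands for positive constants that may change from line to line.

## 2 Lower bound

The lower bound needs none of the three conditions.

**Theorem 1** *For each bounded set $\mathcal{N}\subset\mathbf{R}^n\times\mathbf{S}^p$ there is $\gamma>0$ such that $\gamma^{-1}\|F(x,Z)\|\le e(x,Z)$ on $\mathcal{N}$.*

**Proof.** Let $\hat Z$ be the point of $\Lambda$ nearest to $Z$. It remains bounded for $(x,Z)\in\mathcal{N}$, and $F(x^*,\hat Z)=0$. The claim follows because the $C^1$ map $F$ is Lipschitzian on bounded sets. □

## 3 Global error bound for the dual variable

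The following is Theorem 2 of [11]. We project onto $E$ and then restore semidefiniteness by Robinson's device [9].

**Theorem 2** *Let the MFCQ condition and the strict complementarity condition hold. There is $\gamma>0$ such that, whenever $\|x-x^*\|\le1$ and $Z\in\mathbf{S}^p$,*

$$\operatorname{dist}(Z,\Lambda)\le\gamma\big(\|F(x,Z)\|+\nu(Z)+(1+\|Z\|)\|x-x^*\|\big).$$

**Proof.** Let $Y$ be the projection of $Z$ onto $E$. Since $E$ is the zero set of the affine map $F(x^*,\cdot)$,

$$\|Z-Y\|\le\beta\|F(x^*,Z)\|\le\beta\big(\|F(x,Z)\|+(1+\|Z\|)\|x-x^*\|\big). \tag{3}$$

Choose $Z^*\in\Lambda$ and $\sigma>0$ with $Z^*\succeq\sigma P$, and put $s=\nu(Y)/\sigma$. As $Y=PYP\succeq-\nu(Y)P$, the matrix $Y'=(Y+sZ^*)/(1+s)$ belongs to $\Lambda$. Moreover $Y-Y'=s(Y'-Z^*)$, so

$$\operatorname{dist}(Z,\Lambda)\le\|Z-Y\|+\sigma^{-1}\nu(Y)\operatorname{diam}\Lambda.$$

Now use $\nu(Y)\le\nu(Z)+\|Z-Y\|$ and (3). □

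## 4 Local error bound for the primal variable

The next theorem is the main step. It does not assume strict complementarity.

**Theorem 3** *Let the second order sufficient condition and the MFCQ condition hold. There are a neighborhood $\mathcal{N}_x$ of $x^*$ and $\gamma>0$ such that, for all $x\in\mathcal{N}_x$ with $X(x)\succeq0$ and all $Z\succeq0$,*

$$\|x-x^*\|\le\gamma\big(\|\nabla_xL(x,Z)\|+\langle X(x),Z\rangle^{1/2}\big).$$

**Proof.** Otherwise there is a sequence of pairs $(x,Z)$, whose index we suppress, with $X(x)\succeq0$, $Z\succeq0$, $0<t=\|x-x^*\|\to0$ and

$$\nabla_xL(x,Z)=o(t),\qquad\langle X(x),Z\rangle=o(t^2). \tag{4}$$

By (2), the matrices $Z$ are bounded. Hence the Taylor expansions of $L(\cdot,Z)$ below are uniform along the sequence, and $\nabla_xL(x^*,Z)=O(t)$. Passing to a subsequence, we have $x-x^*=td+o(t)$ for a fixed unit vector $d$. Put

$$M=X_*+tD=X(x)+o(t),\qquad V=Z^{1/2}.$$

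Since $\|X(x)V\|^2=\langle X(x)^2,Z\rangle\le\|X(x)\|\langle X(x),Z\rangle=o(t^2)$, we have

$$MV=o(t),\qquad QV=X_*^\dagger(M-tD)V=O(t). \tag{5}$$

*(i) The direction $d$ is critical.* First, $PDP=\lim PX(x)P/t\succeq0$. Next, (5) gives $PDV=PMV/t\to0$ and $QV\to0$, so

$$\nabla f(x^*)^Td=\langle D,Z\rangle+O(t)=\langle PDV,V\rangle+\langle DV,QV\rangle+O(t)\to0.$$

The left side is constant, and is therefore zero.

*(ii) We have $f(x)-f(x^*)\le o(t^2)$.* The trapezoidal rule is exact for the increment of a quadratic function. Taylor's formula, (4) and (i) therefore give

$$\begin{aligned}
L(x,Z)-L(x^*,Z)&=\tfrac12\big(\nabla_xL(x,Z)+\nabla_xL(x^*,Z)\big)^T(x-x^*)+o(t^2)\\
&=\tfrac t2\,\nabla_xL(x^*,Z)^Td+o(t^2)\\
&=-\tfrac t2\langle D,Z\rangle+o(t^2).
\end{aligned}$$

By (4), the left side equals $f(x)-f(x^*)+\langle X_*,Z\rangle+o(t^2)$. Thus

$$f(x)-f(x^*)=-\tfrac12\langle M+X_*,Z\rangle+o(t^2). \tag{6}$$

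On the other hand, $PMP=tPDP\succeq0$. Substituting $PV=V-QV$ and using (5), we get

$$\begin{aligned}
0\le\langle MPV,PV\rangle&=\langle M,Z\rangle-2\langle MV,QV\rangle+\langle X_*,Z\rangle+t\langle DQV,QV\rangle\\
&=\langle M+X_*,Z\rangle+o(t^2).
\end{aligned}$$

Together with (6), this proves (ii).

*(iii) Quadratic growth contradicts (ii).* By (i), there is $Y\in\Lambda$ with $q(d,Y)>0$. Put $B=X_*^\dagger D$. Since $YX(x)=tYD+o(t)$ and $B^TX(x)B\to DX_*^\dagger D$, feasibility of $x$ yields

$$\begin{aligned}
0&\le\big\langle X(x),(I-tB)Y(I-tB)^T\big\rangle\\
&=\langle X(x),Y\rangle-2t\operatorname{tr}(YX(x)B)+t^2\operatorname{tr}(B^TX(x)BY)\\
&=\langle X(x),Y\rangle-t^2\operatorname{tr}(DX_*^\dagger DY)+o(t^2).
\end{aligned}$$

As $L(x^*,Y)=f(x^*)$ and $\nabla_xL(x^*,Y)=0$, it follows that

$$f(x)-f(x^*)=L(x,Y)-L(x^*,Y)+\langle X(x),Y\rangle\ge\tfrac12t^2q(d,Y)+o(t^2).$$

This contradicts (ii). □

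A better exponent is asserted in [11] when every multiplier is strictly complementary. In that case the multiplier is unique, and a Jacobian argument as in [12] applies.

**Theorem 4** *Let the second order sufficient condition and the MFCQ condition hold, and let every element of $\Lambda$ be strictly complementary. Then $\Lambda$ consists of one matrix $Z^*$, and there is $\gamma>0$ such that $e(x,Z)\le\gamma\|F(x,Z)\|$ for all $(x,Z)$ near $(x^*,Z^*)$.*

**Proof.** Each $Z\in\Lambda$ satisfies $Z\succeq\sigma P$ for some $\sigma>0$. Any $Y\in E$ with $\|Y-Z\|<\sigma$ then satisfies $Y=Z+P(Y-Z)P\succeq0$. So the nonempty compact set $\Lambda$ is open in the affine set $E$. This forces $E=\Lambda$ to be a single point $Z^*$.

By Taylor's formula, it now suffices to show that $F'(x^*,Z^*)$ is injective on $\mathbf{R}^n\times\mathbf{S}^p$. A pair $(d,W)$ in its kernel satisfies

$$\nabla_x^2L(x^*,Z^*)d=\mathcal{A}^*(x^*)W,\qquad DZ^*+X_*W=0.$$

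Multiplying the second equation on the left by $P$ gives $PDZ^*=0$. Since $Z^*$ and $P$ have the same range, $PDP=0$. Hence $\nabla f(x^*)^Td=\langle D,Z^*\rangle=0$, and $d$ is critical.

Multiplying by $X_*^\dagger$ instead gives $QW=-X_*^\dagger DZ^*$, and so $QWQ=0$. Since $PDP=0$ means $D=DQ+QD-QDQ$, the first equation yields

$$d^T\nabla_x^2L(x^*,Z^*)d=\langle D,W\rangle=2\operatorname{tr}(DQW)=-2\operatorname{tr}(DX_*^\dagger DZ^*).$$

Thus $q(d,Z^*)=0$. As $Z^*$ is the only multiplier, $d=0$. Then $Z^*+W\in E$, so $W=0$. □

## 5 Local error bounds for the primal-dual pair

We now obtain the two main theorems of [11], under their original numbers. The exponent $\kappa$ has the same meaning as there: one may always take $\kappa=1$, and one may take $\kappa=2$ if every element of $\Lambda$ is strictly complementary.

**Theorem 5** *Let the second order sufficient condition, the MFCQ condition and the strict complementarity condition hold, and let $M_c>0$. There are a neighborhood $\mathcal{N}$ of $\{x^*\}\times\Lambda$ and $\gamma>0$ such that, if $(x,Z)\in\mathcal{N}$ and $\mu\in(0,1]$ satisfy*

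$$X(x)\succ0,\qquad\|\nabla f(x)-\mu\mathcal{A}^*(x)X(x)^{-1}\|\le M_c\mu^{1/2},$$

*then*

$$\gamma^{-1}\|F(x,Z)\|\le e(x,Z)\le\gamma\big(\|F(x,Z)\|+\nu(Z)+\mu^{\kappa/2}\big).$$

**Proof.** Take $\mathcal{N}$ bounded and small enough for the preceding theorems to apply. The lower bound is Theorem 1. For $\kappa=2$, the upper bound follows from Theorem 4. For $\kappa=1$, apply Theorem 3 to the pair $(x,\mu X(x)^{-1})$ to get

$$\|x-x^*\|\le\beta(M_c+\sqrt p)\mu^{1/2},$$

and insert this in Theorem 2. □

**Theorem 6** *Let the second order sufficient condition, the MFCQ condition and the strict complementarity condition hold. There are a neighborhood $\mathcal{N}$ of $\{x^*\}\times\Lambda$ and $\gamma>0$ such that, if $(x,Z)\in\mathcal{N}$ and $\mu\in(0,1]$ satisfy*

$$X(x)\succ0,\qquad\|X(x)Z-\mu I\|\le\mu/2, \tag{7}$$

*then*

$$\gamma^{-1}\big(\|\nabla_xL(x,Z)\|+\mu\big)\le e(x,Z)\le\gamma\big(\|\nabla_xL(x,Z)\|+\mu^{\kappa/2}\big). \tag{8}$$

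**Proof.** Take $\mathcal{N}$ as before. By (7), we have $\mu/2\le\|X(x)Z\|\le\beta\mu$. So Theorem 1 gives the lower bound, and Theorem 4 gives the upper bound for $\kappa=2$.

Let $\kappa=1$. If $Zu=\varphi u$ and $\|u\|=1$, then $\varphi\,u^TX(x)u=u^TX(x)Zu\ge\mu/2$. Hence $Z\succ0$. Since also $\langle X(x),Z\rangle\le\beta\mu$, Theorem 3 gives

$$\|x-x^*\|\le\beta\big(\|\nabla_xL(x,Z)\|+\mu^{1/2}\big).$$

Insert this in Theorem 2, and use $\nu(Z)=0$ and $\mu\le\mu^{1/2}$. □

**Remark (comparison with the original statements).** Theorems 5 and 6 of [11] both assume in addition that $X$ is analytic, and that $X_*+\sum_i(x_i-x_i^*)A_i(x^*)$ dominates a specified positive multiple of $I$ (conditions (62) and (63) there). Apart from these two hypotheses, Theorem 5 above is the original statement, with $\bar\mu=1$ as the upper limit for $\mu$.

In place of (7), Theorem 6 of [11] assumes

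$$\|X(x)Z-\mu I\|\le M_c\mu^{1+\tau},\qquad \mu\le M_\mu\lambda_{\min}(X(x)),\qquad 0<\mu\le\bar\mu,$$

where $M_c,M_\mu,\tau>0$ are given and $\bar\mu$ may be chosen. These conditions imply (7) when $\bar\mu=\min\{1,(2M_c)^{-1/\tau}\}$. Its conclusion is (8) with the nonnegative term $\gamma(\nu(Z)+M_c\mu^\tau)$ added on the right. Both original theorems therefore follow, for both values of $\kappa$. □

**Remark (the exponent).** Under the hypotheses of Theorem 6, the power $\mu^{1/2}$ cannot be improved in general. Consider the following problem, which is of the same kind as [14, (1.4)]:

$$f(x)=x_2,\qquad X(x)=\operatorname{diag}(x_2-x_1^2,\;x_2+x_1^2),\qquad x^*=0.$$

Here $\Lambda=\{Z\succeq0\mid\operatorname{tr}Z=1\}$. The MFCQ condition holds with $\bar d=(0,1)$, and $I/2$ is strictly complementary. The critical directions are those with $d_2=0$, and $q(d,\operatorname{diag}(1,0))=2d_1^2$. So all three conditions hold.

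For $0<\delta<1$ and $s>0$, put

$$x=(\delta s,s^2),\qquad Z=\tfrac12\operatorname{diag}(1+\delta^2,1-\delta^2)\in\Lambda,\qquad\mu=\tfrac12(1-\delta^4)s^2.$$

Then $X(x)\succ0$, $X(x)Z=\mu I$, $\|\nabla_xL(x,Z)\|=2\delta^3s$ and $e(x,Z)\ge\delta s$. If the upper bound in (8) held with $\mu^\alpha$ for some $\alpha>1/2$, then dividing by $s$ and letting $s\to0$ would give $\delta\le2\gamma\delta^3$. This is false for small $\delta$. □
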